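# False Convergence of ODE-based Generative Models for Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

The ODE of a stochastic interpolant determines a terminal distribution and a transport map. In data-to-data translation the map is the object of interest. The forward Euler method and Heun's method are known to reach the distribution in polynomially many steps. We show that they can meanwhile settle on a map unrelated to that of the ODE.

Given any two periodic incompressible maps $S$ and $S'$, we construct bounded, independently coupled distributions for which the ODE with latent noise level $\sigma$ computes $S$, while explicit Runge–Kutta methods compute $S'$. The construction is randomized and does not depend on the solver. The solver uses the exact velocity, and its samples converge in total variation. It may use any sufficiently fine schedule with at most $\exp(\sigma^{-1}/\mathrm{polylog}(1/\sigma))$ steps. This range is optimal up to the logarithmic factor in the exponent.

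## 1 Introduction

Stochastic interpolants (Albergo and Vanden-Eijnden, 2023; Albergo et al., 2023) connect two arbitrary distributions by an ODE. When both distributions are datasets, the ODE serves as a translator: it assigns an output to each input. Its usefulness depends on this assignment as well as on the law of the outputs.

Liu, Hu, Chen and Huang (2025) gave finite-time guarantees for the discretized ODE. They proved that the outputs of the forward Euler method and Heun's method converge in total variation (TV) distance after polynomially many steps. Such a bound does not constrain the assignment, since a sampler that ignored its input could also satisfy it.

There are two natural reasons to trust the computed assignment anyway. Even if individual trajectories are sensitive, the joint law of input and output might remain accurate. One can also refine the schedule or change the integrator, and check that the outputs stay the same. This leads to the question studied here:

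<p align="center"><b>When the samples have converged and different solvers agree, are they computing the transport defined by the ODE?</b></p>

They need not be. The map of the ODE and the map on which the solvers agree can be prescribed independently.

Sensitivity of trajectories does not imply this conclusion. Chaos may leave joint laws intact, and it normally reveals itself through disagreement between solvers. In our examples, discretization error produces a systematic effect that is the same for all the solvers and can be chosen in advance.

**Contributions**

- **An arbitrary false limit.** For any two incompressible maps $S,S'$, the ODE computes $S$ and the solver computes $S'$, to any fixed accuracy on all but an arbitrarily small fraction of inputs (Theorem 3). This holds for the standard linear interpolant with independent coupling, in every dimension $d\ge4$, for explicit Runge–Kutta methods of every order.
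- **Its sharp duration.** The false limit can persist for $\exp(\sigma^{-1+o(1)})$ steps. It disappears once the mesh is below $\exp(-C/\sigma)$ (Theorem 5). With a Gaussian source in fixed dimension, a polynomially small mesh suffices.
- **A realization method.** We show how to write a time-dependent sequence of shear flows into the velocity of an independent coupling, with exponentially small error (Lemma B.2).

## 2 Related Works

### 2.1 Stochastic Interpolants Analysis

Albergo and Vanden-Eijnden (2023) and Benton et al. (2024) bound Wasserstein errors by comparing trajectories. Their bounds are exponential in an integrated Lipschitz constant. Discrete-time guarantees for the terminal law are due to Liu, Chen, Hu and Huang (2025) for the SDE and to Liu, Hu, Chen and Huang (2025) for the ODE. The latter paper is our starting point. Gentiloni Silveri et al. (2026) improve the dimension dependence for diffusion flow matching.

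Reu et al. (2025) observe that a solver can step over crossings of noiseless interpolation lines. That effect comes from an unresolved velocity field. Our schedules resolve the field on all of its time scales.

### 2.2 ODE-based Diffusion Models Analysis

For a Gaussian source, Li et al. (2024) prove an $\tilde O(d/\varepsilon)$ iteration bound in TV distance. Stéphanovitch (2026) obtains Wasserstein rates under weak log-concavity. Chewi et al. (2025) prove stability of the probability flow map under regularity assumptions, and propose general stochastic interpolants as a further direction. Zhou (2026) and Cont (2026) study failures caused by learned velocities. Our examples have no estimation error.

### 2.3 Mixing Flows

The construction borrows several ideas.

- Mixing followed by its time reversal is the Loschmidt echo. Unmixing underlies the nonuniqueness and nonselection examples of Depauw (2003) and Colombo et al. (2023).
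- Alternating sine shears were studied by Pierrehumbert (1994). Our expansion estimate adapts the argument of Blumenthal, Xue and Young (2017), in which very small randomness gives the standard map a large Lyapunov exponent.
- Net motion produced by a mean-zero oscillation is the classical Stokes drift. Its suppression by repeated loss of phase is analogous to the Zeno effect.

We realize these mechanisms inside an interpolant with independent endpoints, and show that the truncation error of every explicit Runge–Kutta method triggers the loss of phase.

## 3 Background on Stochastic Interpolants

Let $(x_0,x_1)\sim\nu$ have marginals $\rho_0,\rho_1$ on $\mathbb R^d$, and let $z\sim\mathcal N(0,I_d)$ be independent. For $0<\sigma\le1$, set

$$
x_t=(1-t)x_0+tx_1+\gamma(t)z,\qquad \gamma(t)=\sigma\sqrt{2t(1-t)}.
$$

Write $\rho(t)$ for the law of $x_t$ and $b(t,x)=\mathbb E[\dot x_t\mid x_t=x]$ for the velocity. If $X_{t_0}\sim\rho(t_0)$ and $\dot X_t=b(t,X_t)$, then $X_t\sim\rho(t)$ (Albergo et al., 2023).

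A schedule is a deterministic sequence $\delta=t_0<\dots<t_N=1-\delta$, where $\delta\le1/4$ is the early-stopping time. Its steps are $h_k=t_{k+1}-t_k$ and its mesh is $h=\max_kh_k$.

An *explicit Runge–Kutta method* is a strictly lower triangular array $(a_{ij})$ whose row sums $c_i$ lie in $[0,1]$, the last one being $1$. A step computes

$$
x^{(i)}=\hat X_{t_k}+h_k\sum_{j<i}a_{ij}\,b(t_k+c_jh_k,x^{(j)})
$$

and returns the last stage as $\hat X_{t_{k+1}}$. The forward Euler method has $a_{21}=1$. Heun's method has in addition $a_{31}=a_{32}=1/2$. We always take $\hat X_{t_0}=X_{t_0}\sim\rho(t_0)$, and write $\hat\rho(t_k)$ for the law of $\hat X_{t_k}$.

## 4 Main Results on False Convergence

**Assumption 1.** $\|x_0\|,\|x_1\|\le D$ almost surely.

**Assumption 2.** The mesh satisfies $h\le(\sigma\delta)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

Assumption 2 places the solver in the regime where its samples have converged.

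Call $S:\mathbb R^n\to\mathbb R^n$ *incompressible* if it is the time-one map of a vector field that is $2\pi\mathbb Z^n$-periodic, divergence-free, of spatial mean zero, smooth in space and piecewise smooth in time. These maps form a group. It contains the time-one map of every smooth divergence-free field compactly supported in a period cell and repeated periodically.

For $d=n+2$, write $x=(x^{\rm h},x^{\rm v})\in\mathbb R^2\times\mathbb R^n$. We call the two parts *hidden* and *visible*.

**Theorem 3.** *Let $n\ge2$, let $S,S'$ be incompressible maps of $\mathbb R^n$, and let $\varepsilon\in(0,1)$. There are $W,\delta_0>0$ and, for every small $\sigma$, a source $\rho_0$ and a random target $\rho_1$ supported in $[-\varepsilon,\varepsilon]^2\times[-W,W]^n$, with the following property.*

*Take $\nu=\rho_0\otimes\rho_1$ and fix an explicit Runge–Kutta method. For all sufficiently small $\sigma$, all $\delta\le\delta_0$, and every schedule satisfying Assumption 2 and*

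$$
N\le\exp\!\big(\sigma^{-1}\log^{-501}(1/\sigma)\big),\tag{1}
$$

*we have*

$$
\begin{aligned}
\text{(a)}\quad&\mathbb P\big(\|X_{t_N}-(0,S(X_{t_0}^{\rm v}))\|>\varepsilon\big)\le\varepsilon,\\
\text{(b)}\quad&\mathbb P\big(\|\hat X_{t_N}-(0,S'(X_{t_0}^{\rm v}))\|>\varepsilon\big)\le\varepsilon,\\
\text{(c)}\quad&\mathrm{TV}(\rho(t_N),\hat\rho(t_N))\lesssim(\sigma\delta)^{-C_0/2}h.
\end{aligned}
$$

*Statements (a) and (c) hold for every realization of $\rho_1$. The probability in (b) includes the draw of $\rho_1$, whose law does not depend on the method, the schedule or $\delta$.*

For example, take $S'$ to be the identity and $S(y)=(y_1+\sin y_2,y_2)$. Then the solvers return essentially their input, although the ODE shears it. The two roles can also be exchanged.

As $\sigma\to0$, both $\rho_0$ and $\rho_1$ converge weakly to the uniform law on $\{0\}\times[-W,W]^n$. The width $W$ does not depend on $\sigma$, so the discrepancy stays a fixed fraction of the diameter. Some lower bound on $W$ is necessary: by Jensen's inequality, the ODE travels no farther on average than the interpolant.

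The error also appears in the joint law of input and output. If $S\ne S'$ and $\varepsilon$ is small, the bounded Lipschitz function $\min\{1,\|x'-(0,S(x^{\rm v}))\|\}$ separates the laws of $(X_{t_0},X_{t_N})$ and $(X_{t_0},\hat X_{t_N})$ by a constant.

### 4.1 Consequences for Schedule Refinement

**Corollary 4.** *Fix finitely many methods and let $\sigma$ be small. Take any finite list of runs of these methods on schedules allowed by Theorem 3. There is one deterministic target for which (a) and (c) hold, and for which all but a $\sqrt\varepsilon$ fraction of the runs satisfy (b) with failure probability at most $\sqrt\varepsilon$.*

*Proof.* Average (b) over the list. Choose a realization of $\rho_1$ for which the average is at most $\varepsilon$, and apply Markov's inequality. ∎

The list may consist of Euler, Heun and the classical fourth-order method, each run through $\sigma^{-1+o(1)}$ successive halvings of the mesh. It may use uniform schedules or the geometric schedule of Liu, Hu, Chen and Huang (2025). Nearly all of these runs agree on nearly all inputs, and their common answer is $S'$.

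### 4.2 Proof Sketch of Theorem 3

After rescaling, the hidden coordinates act as a phase $\theta\in\mathbb T^2$.

1. **Shears.** We put finitely many ripples into the density of $\rho_0$. At rescaled time $\tau$, a ripple of frequency $\xi$ reads the Fourier transform of $\rho_1$ near $\tau\xi$. We arrange that this transform nearly vanishes there while its transverse gradient is prescribed. The result is a shear with a prescribed time profile.
2. **Maps.** While $\theta$ stays fixed, visible shears modulated by $\theta$ can be composed to approximate any incompressible map. If $\theta$ is frequently resampled, the same shears average to zero.
3. **Echoes.** An echo stirs $\theta$ with $\sigma^{-1+o(1)}$ shears and then reverses the motion. The ODE undoes the stirring. An explicit method does not, because its stability polynomial cannot satisfy $\mathcal R(z)\mathcal R(-z)=1$. The second half of the echo amplifies this defect until the phase is lost.

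We first perform $S'$ without echoes. We then perform $S\circ S'^{-1}$ with frequent echoes inserted. The ODE executes both parts, while the solver executes only the first.

## 5 Main Results on Eventual Convergence

**Theorem 5.** *Let $\nu$ be any coupling satisfying Assumption 1. Fix an explicit Runge–Kutta method and $\varepsilon\in(0,1)$. There is $C$, depending only on $d,D,\varepsilon$ and the method, with the following property. Put $\Lambda=\delta^{-C}e^{C/\sigma}$. If $\Lambda h\le1$, then*

$$
\mathbb P\Big(\max_k\|\hat X_{t_k}-X_{t_k}\|\le\Lambda h\Big)\ge1-\varepsilon.
$$

*If instead $x_0\sim\mathcal N(0,I_d)$ is independent of $x_1$ and $\|x_1\|\le D$, the same holds with $\Lambda=\delta^{-C}$.*

### 5.1 Complexity of Computing the Transport

Fix $d\ge4$, a small accuracy, a large radius and a small $\delta$. Let $h^*$ be the largest threshold such that every mesh below it gives an accurate transport for all such data. Theorems 3 and 5 give

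$$
\frac{1}{\sigma\,\mathrm{polylog}(1/\sigma)}\lesssim\log\frac1{h^*}\lesssim\frac1\sigma .
$$

This holds for every explicit method, whether accuracy is measured on trajectories or on the joint law. The corresponding threshold for the terminal distribution is polynomial in $\sigma$.

### 5.2 Proof Sketch of Theorem 5

The Lipschitz constant of $b$ can be of order $\sigma^{-2}$, but the mean of $\|\nabla b\|$ under $\rho(t)$ is $O(\sigma^{-1})$. While the numerical error is small, its growth is governed by the Jacobian along the exact trajectory. This use of averages along trajectories follows Crippa and De Lellis (2008).

## 6 Conclusions

For data-to-data interpolants, convergence of the samples and agreement between solvers do not certify the transport. The apparent limit can be any incompressible map, and it can last for exponentially many steps in the inverse noise level.

These are asymptotic worst-case statements, and we make no claim that natural datasets behave this way. The proof does not cover implicit methods or adaptive step selection. It also does not provide one target that defeats all schedules simultaneously.

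# Appendices

## A Technical Lemmas

We write $\Pi$ for any quantity $C(\sigma\delta)^{-c}$, where $c$ is absolute and $C$ depends on $d$, $D$ and the method. Only finitely many such quantities occur. We take $C_0\ge4$ to be at least twice every exponent $c$, so that $\Pi h\to0$ under Assumption 2. All limits are as $\sigma\to0$.

### A.1 Estimates for the Solver

**Lemma A.1.** *Suppose Assumption 1 holds and $h\le1/\Pi$ for a sufficiently large $\Pi$. On $[\delta,1-\delta]$:*

1. *$\|\nabla b\|+\|\nabla^2b\|\le\Pi$, and $\|b\|+\|\partial_tb\|+\|\partial_t\nabla b\|+\|\nabla\log\rho\|\le\Pi(1+\|x\|)$.*
2. *The exact and numerical one-step maps agree with $x+h_kb(t_k,x)$ up to $\Pi h_k^2(1+\|x\|)$, in value and in Jacobian.*
3. *$\|X_t\|,\|\hat X_{t_k}\|\le\Pi(1+\|X_{t_0}\|)$.*
4. *$\mathrm{TV}(\rho(t_k),\hat\rho(t_k))\le\Pi h$ for every $k$.*

*Proof.* With $I_t=(1-t)x_0+tx_1$,

$$
b(t,x)=\frac{\dot\gamma}{\gamma}x+\mathbb E\Big[x_1-x_0-\frac{\dot\gamma}{\gamma}I_t\,\Big|\,x_t=x\Big].
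$$

The conditional law has $\nu$-density proportional to $\exp(\gamma^{-2}(x\cdot I_t-\|I_t\|^2/2))$. Differentiation gives (1), and Taylor's formula gives (2).

A step multiplies the norm by at most $1+h_k|\dot\gamma/\gamma|+\Pi h_k^2$ and adds at most $\Pi h_k$. The product of these factors is $O(1/\delta)$, which gives (3).

Let $\Phi$ and $\hat\Phi$ be the two one-step maps. Their Jacobians are uniformly close to the identity, so both are diffeomorphisms. Since $\rho(t_k,x)=\rho(t_{k+1},\Phi x)\det\nabla\Phi(x)$, parts (1) and (2) give

$$
\left|\log\frac{\rho(t_{k+1},\hat\Phi x)\det\nabla\hat\Phi(x)}{\rho(t_k,x)}\right|\le\Pi h_k^2(1+\|x\|)^2.
$$

Using $(1-e^s)_+\le|s|$, we get $\mathrm{TV}(\hat\Phi_\#\rho(t_k),\rho(t_{k+1}))\le\Pi h_k^2$. Pushforwards do not increase TV distance, so summing gives (4). ∎

**Lemma A.2.** *Under Assumptions 1 and 2, the following hold for both $X$ and $\hat X$.*

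1. *Let $\bar b$ be a fixed continuous field on $[t',t'']\times\mathbb R^n$, uniformly Lipschitz in space. Suppose $\sup_t\mathbb E\|b^{\rm v}(t,x_t)-\bar b(t,x_t^{\rm v})\|\to0$. Then on $[t',t'']$ the visible coordinates follow the flow of $\bar b$, with an error tending to zero in probability.*
2. *Over an interval of length at most $\delta_0$, the visible coordinates move by more than $\sqrt{\delta_0}$ with probability at most $2D\sqrt{\delta_0}+o(1)$.*

*Proof.* The event $\mathcal E=\{\|X_{t_0}\|\le D+1\}$ has probability $1-o(1)$. On it, all iterates are bounded by $\Pi$. By Lemma A.1,

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_k\|\hat X^{\rm v}_{t_{k+1}}-\hat X^{\rm v}_{t_k}-h_k\bar b(t_k,\hat X^{\rm v}_{t_k})\|\Big]
\le\sum_kh_k\,\mathbb E\|b^{\rm v}(t_k,x_{t_k})-\bar b(t_k,x^{\rm v}_{t_k})\|+\Pi h,
$$

where the sums run over the interval. Part (1) follows from Grönwall's inequality. For (2), take $\bar b=0$, use $\mathbb E\|b\|\le2D+|\dot\gamma|\sqrt d$ and $\int_0^1|\dot\gamma|=O(\sigma)$, and apply Markov's inequality. For $X$, replace sums by integrals. ∎

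### A.2 Two Facts from Analysis

Write $\mathcal Ff(\tau)=\int f(\beta)e^{-\mathrm i\tau\beta}\,d\beta$.

**Lemma A.3** (after Ingham, 1934). *There is an even Schwartz probability density $\varphi$ with $\varphi(0)>0$, with $\mathcal F\varphi$ supported in $[-1,1]$, and with*

$$
\varphi(s)\le C\exp\big(-c|s|/\log^2(2+|s|)\big).
$$

*Proof.* Normalize $\prod_{j\ge2}(\sin(\epsilon_js)/(\epsilon_js))^2$, where $\epsilon_j=c'/(j\log^2j)$ and $2\sum\epsilon_j\le1$. The product is the characteristic function of a variable bounded by $1$. For large $|s|$, at least $c|s|/\log^2|s|$ of its factors are at most $1/4$. This gives the decay, which in turn makes the compactly supported transform smooth. ∎

We write $\varphi_\Omega(s)=\Omega\varphi(\Omega s)$.

**Lemma A.4** (propagation of smallness; Apraiz et al., 2014, Theorem 4). *Let $\mathcal B\subset\mathbb R^3$ be a ball. Suppose a real function $f$ extends holomorphically, with $|f|\le C_1$, to the complex $c_1$-neighborhood of the doubled ball. If $E\subset\mathcal B$ has measure at least $c_2>0$, then*

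$$
\sup_{\mathcal B}|f|\le C\big(\sup_E|f|\big)^{c},
$$

*where $C,c>0$ depend only on $\mathcal B,C_1,c_1,c_2$.*

## B Proof of Theorem 3

Part (c) is Lemma A.1(4). For (a) and (b), put $\varepsilon'=\varepsilon/10$. We choose, in order, a finite program, a large $V$, a large $W\ge4V$ and a small $\delta_0$. Then we let $\sigma\to0$. All estimates are uniform over the allowed schedules.

### B.1 Change of Variables

Set

$$
R=\sigma^{-1}\sqrt{W/V},\qquad\tau=\frac WV\frac t{1-t},\qquad q=(\theta,y)=\frac{(Rx^{\rm h},x^{\rm v})}{1-t}.
$$

With $Q_0=(Rx_0^{\rm h},x_0^{\rm v})$ and $Q_1=\frac VW(Rx_1^{\rm h},x_1^{\rm v})$, the interpolant becomes

$$
q_\tau=Q_0+\tau Q_1+\sqrt{2\tau}\,(z^{\rm h},z^{\rm v}/R).
$$

Let $p_\tau$ be its density. The ODE becomes $dq/d\tau=u(\tau,q)$, where

$$
u=\mathbb E[Q_1\mid q_\tau=q]-(\nabla_\theta,R^{-2}\nabla_y)\log p_\tau.\tag{2}
$$

We call $\tau\in[1,2]$ the *window*. Write $t^{(i)}=t_k+c_ih_k$. Because $c_i=\sum_ja_{ij}$, the Runge–Kutta stages satisfy

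$$
(1-t^{(i)})(q^{(i)}-q^{(1)})=h_k\sum_{j<i}a_{ij}\Big[(1-t^{(j)})\dot\tau(t^{(j)})\,u(\tau^{(j)},q^{(j)})-(q^{(j)}-q^{(1)})\Big].
$$

Solving this triangular system shows that, in the window, each step is an explicit Runge–Kutta step for $u$ with deterministic coefficients $a_{ij}+O(h)$. Its length $\Delta\tau_k$ is at most $R^{-3}$.

We use the parameters

$$
K=\log^{100}R,\quad\Omega=\frac R{K^2},\quad L=2\Big\lfloor\frac R{K^5}\Big\rfloor,\quad r=\frac R{\log^2R},\quad H=\pi\Big\lfloor\frac R{\log R}\Big\rfloor.
$$

Condition (1) implies $N\le e^L$. A quantity is *negligible* if it is $O(\exp(-c\Omega/\log^2R))$ for some $c>0$. It remains negligible after multiplication by $R^Ce^{CKL}$.

### B.2 Approximation by Modulated Shears

Let $\kappa_0=\kappa_1=0$, and let $\kappa_2,\kappa_3,\dots$ enumerate $\mathbb Z^n\setminus\{0\}$. Put $m_l=(1,l)$ and $\xi_l=(m_l,\kappa_l)$. A *modulated shear* is a map

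$$
(\theta,y)\mapsto\big(\theta,\ y+a\sin(\xi_l\cdot q+\phi)\big),\qquad a\in\mathbb R^n,\quad a\perp\kappa_l.\tag{3}
$$

**Lemma B.1.** *For every incompressible $T$, the map $(\theta,y)\mapsto(\theta,T(y))$ is a uniform limit of finite compositions of modulated shears.*

*Proof.* Truncate the Fourier series of the generating field and apply Lie–Trotter splitting. This approximates $T$ uniformly by compositions of maps $y\mapsto y+a\sin(\kappa_l\cdot y+\phi)$ with $l\ge2$ and $a\perp\kappa_l$. These maps are Lipschitz, so it suffices to approximate each one.

Let $G(\theta)=\sin\theta_1+\sin(\theta_1+\theta_2)$. The mean of $e^{\mathrm i(m_l\cdot\theta+G(\theta))}$ over $\mathbb T^2$ is the product of Bessel values $\mathsf c_l=J_{l-1}(1)J_{-l}(1)$. This number is real. It is nonzero because the series for $J_j(1)$, $j\ge0$, alternates with strictly decreasing terms.

Take a uniform grid of $n_0$ points $\theta^0\in\mathbb T^2$. For each point, do the following:

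1. Add $\kappa_l\|\kappa_l\|^{-2}G(\theta+\theta^0)$ to $y$. This takes two modulated shears.
2. Add $\frac{a}{\mathsf c_ln_0}\sin(m_l\cdot(\theta+\theta^0)+\kappa_l\cdot y+\phi)$ to $y$.
3. Undo the first operation.

Each triple preserves $\kappa_l\cdot y$, so the total displacement is

$$
\frac a{\mathsf c_l}\operatorname{Im}\Big[e^{\mathrm i(\kappa_l\cdot y+\phi)}\frac1{n_0}\sum_{\theta^0}e^{\mathrm i(m_l\cdot(\theta+\theta^0)+G(\theta+\theta^0))}\Big].
$$

As the grid is refined, the Riemann sum tends to $\mathsf c_l$ uniformly in $\theta$. ∎

### B.3 The Model Velocity

Choose lists $\mathcal L_1,\mathcal L_2$ of modulated shears such that $\mathcal L_1$ approximates $S'$, and $\mathcal L_1$ followed by $\mathcal L_2$ approximates $S$, both within $\varepsilon'$. Let $A_0$ be the sum of $\|a\|$ over both lists. Fix a positive integer $M\ge A_0^2/\varepsilon'^4$.

The *program* starts with the shears of $\mathcal L_1$. Then, for each shear of $\mathcal L_2$, it repeats the following pair $M$ times: an echo, then that shear with $a$ replaced by $a/M$.

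Divide the window into equal slots of length $16\Delta$, one per instruction. Let $s$ be time measured from the center of a slot. We define a model field $U$ on each slot.

**Shear slots.** Fix a smooth probability density $\chi$ supported in $[-\Delta,\Delta]$. For the shear (3), set

$$
U=\mathbf 1_{\{|s|\le2\Delta\}}\,(\chi*\varphi_\Omega)(s)\,\sin(\xi_l\cdot q+\phi)\,(0,a).
$$

**Echo slots.** Draw $\lambda$ uniformly from $[0,1]$, and $\omega_1,\dots,\omega_L$ uniformly from the complex disc of radius $1/L$. All draws are independent, within and across echoes. Define

$$
E_j(\theta)=\begin{cases}\operatorname{Im}\big((K+\omega_j)e^{\mathrm i\theta_2}\big)\,(1,0),&j\text{ even},\\ \operatorname{Im}\big((K+\omega_j)e^{\mathrm i\theta_1}\big)\,(0,1),&j\text{ odd}.\end{cases}
$$

Let $g$ be the density of $\mathcal N(0,1/\Omega)$, and put $s_j=4\Delta+j\Delta/L$. Set $U^y=0$. For $s>0$, set

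$$
U^\theta=\mathbf 1_{\{|s-\Delta|\le\Delta/2\}}\,\lambda g(s-\Delta)\,(\sin\theta_2,\sin\theta_1)+\mathbf 1_{\{3\Delta\le s\le6\Delta\}}\sum_{j=1}^L\varphi_\Omega(s-s_j)E_j(\theta),\tag{4}
$$

and extend it as an odd function of $s$. The first term is the *seed*, and the summands of the second are *pulses*.

Since the field is odd in $s$, its exact flow across an echo slot is the identity. The exact model flow across the window therefore sends $y$ to within $\varepsilon'+o(1)$ of $S(y)$.

We can write

$$
U(\tau,q)=\sum_{i=1}^J\operatorname{Im}\big(A_i(\tau)e^{\mathrm i\xi^i\cdot q}\big)e_i,\qquad\xi^i=(m^i,\kappa^i),\quad\|e_i\|=1,\quad e_i\perp\xi^i.
$$

There is one *visible mode* per shear slot. There are also two *hidden modes*, with $\kappa^i=0$ and $m^i\in\{(1,0),(0,1)\}$. Distinct frequencies have nonparallel vectors $m$, and each $A_i$ vanishes outside the window.

Each $A_i$ differs negligibly, uniformly on $\mathbb R$, from some $\mathcal F\alpha_i$ with $\alpha_i$ supported in $[-\Omega,\Omega]$ and

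$$
\|\alpha_i\|_1\le\begin{cases}C_1,&\text{for visible modes},\\ C\Omega K\log L=o(r),&\text{for hidden modes}.\end{cases}\tag{5}
$$

Here $C_1$ does not depend on $V,W,\sigma$. To see this, remove the time cutoffs and truncate the transform of $g$ at $\Omega$. Both changes are negligible. The contributions to the norm are then as follows.

- A shear contributes at most a constant times $\|\mathcal F\chi\|_1$.
- A seed contributes $O(\sqrt\Omega)$.
- The equally spaced pulses with coefficient $K$ produce a Dirichlet kernel, whose period is less than $\Omega$ and whose mean modulus is $O(\log L)$. They contribute $O(\Omega K\log L)$.
- The terms $\omega_j$ contribute $O(\Omega)$, because $\sum_j|\omega_j|\le1$.

### B.4 Realizing the Model by an Independent Coupling

Let $\bar u(\tau,y)=\mathbb E[Y_1\mid Y_0+\tau Y_1=y]$, where $Y_0$ and $Y_1$ are independent and uniform on $[-W,W]^n$ and $[-V,V]^n$. Coordinatewise,

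$$
\bar u_j=\tfrac12\Big[\max\Big(-V,\frac{y_j-W}\tau\Big)+\min\Big(V,\frac{y_j+W}\tau\Big)\Big].
$$

This formula defines a field that is globally Lipschitz in $y$. Define the interior region

$$
\mathcal Z=\big\{\|\theta\|_\infty\le H-r\sqrt{\log R},\ \ \|y\|_\infty\le W-2V-1\big\}.
$$

**Lemma B.2.** *If $V$ is large enough, independently of $W$, there are independent $Q_0,Q_1$ with the properties below. Only the law of $Q_1$ depends on the random parameters of the program.*

1. *$Q_0\in[-H,H]^2\times[-W,W]^n$ and $Q_1\in[-Cr,Cr]^2\times[-V,V]^n$.*
2. *On $[1,2]\times\mathcal Z$, the density $p_\tau$ is constant up to a negligible relative error, and $u-U$ is negligible.*
3. *$\mathbb E\|u^y(\tau,q_\tau)-\bar u(\tau,y_\tau)\|\to0$ uniformly on compact subsets of $(0,1]\cup[2,\infty)$.*

*Proof.* Let $\Xi$ be the set of frequencies in $U$. Put $\eta=1/(2|\Xi|)$ and $\varpi_\xi=\|m\|^2+R^{-2}\|\kappa\|^2$ for $\xi=(m,\kappa)$. Let $\Gamma_i=r$ for hidden modes and $\Gamma_i=V/(3\sqrt n)$ for visible modes.

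**Step 1: encoding the amplitudes.** We construct real functions $f_i$, supported in $[-2\Omega,2\Omega]$, such that up to negligible errors

$$
\mathcal Ff_i(\tau)=\frac J{\eta\Gamma_i}e^{\varpi_{\xi^i}\tau}A_i(\tau)\qquad(\tau\ge0).\tag{6}
$$

Multiply $e^{\varpi_{\xi^i}\tau}$ by a fixed smooth compactly supported cutoff equal to $1$ on $[1/2,5/2]$. Convolve with $\varphi_\Omega$ and divide by $\int_{-1/2}^{1/2}e^{-\varpi_{\xi^i}s}\varphi_\Omega(s)\,ds$. The result is bounded and differs negligibly from $e^{\varpi_{\xi^i}\tau}$ on the window. It equals $\mathcal F\chi_i$, where $\chi_i$ is supported in $[-\Omega,\Omega]$ and $|\chi_i(\beta)|\le C(1+\beta^2)^{-1}$. Take

$$
f_i=\frac{2J}{\eta\Gamma_i}\operatorname{Re}(\chi_i*\alpha_i).
$$

The conjugate term is evaluated at $-\tau$, where $A_i$ vanishes, so (6) holds.

**Step 2: a positive majorant.** Let $f^*(\beta)$ be the maximum of $|f_i(\pm\beta+s)|$ over $i$, both signs and $|s|\le1$. By (5) and the bound on $\chi_i$,

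$$
\int f^*\le C/V+o(1),
$$

with $C$ independent of $V$ and $W$. Put $c_*=\int_{-1}^1\varphi$, so that $f^**\varphi\ge c_*|f_i|$. For large $V$, the function

$$
c_*^{-1}f^**\varphi+\Big(1-c_*^{-1}\!\int f^*\Big)\varphi
$$

is an even probability density that dominates every $|f_i|$. Its transform vanishes for $|\tau|\ge1$. Let $w$ be this density conditioned on $[-r,r]$. Then $w\ge|f_i|$. By Lemma A.3, $\mathcal Fw$ and its derivative are negligible for $\tau\ge1$.

**Step 3: the data.** On its box, give $Q_0$ a density proportional to

$$
1+\eta\sum_{\xi\in\Xi}\sin(\xi\cdot q).
$$

To sample $Q_1=(\Theta,Y)$, first choose a type $i\in\{1,\dots,J\}$ uniformly. Draw $(\beta,\zeta,Y)$ with density $w(\beta)+f_i(\beta)\psi_i$. The reference measure is the product of Lebesgue measure, a fair sign, and the uniform law on $[-V,V]^n$. Here

$$
\psi_i=\zeta\quad\text{for hidden modes},\qquad\psi_i=\frac{e_i\cdot(0,Y)}{\sqrt n\,V}\quad\text{for visible modes}.
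$$

This is a probability density because $|\psi_i|\le1$ and $\psi_i$ has mean zero. Independently, draw $Z$ from $\mathcal N(0,r)$ conditioned on $[-r,r]$. Set

$$
\Theta=\frac{m^i}{\|m^i\|^2}(\beta-\kappa^i\cdot Y)+(r\zeta+Z)\,m^{i\perp},
$$

where $m^{i\perp}$ is a unit normal to $m^i$, chosen in the direction $e_i$ for hidden modes. This proves (1).

Under type $i$ we have $\xi^i\cdot Q_1=\beta$. Using $e_i\perp\xi^i$,

$$
\mathbb E_ie^{-\mathrm i\tau\beta}=\mathcal Fw(\tau),\qquad
\mathbb E_i[Q_1e^{-\mathrm i\tau\beta}]=\Gamma_i\,\mathcal Ff_i(\tau)\,e_i+\mathrm i(\mathcal Fw)'(\tau)\Big(\frac{m^i}{\|m^i\|^2},0\Big).\tag{7}
$$

Taking $\tau=0$ shows that $\mathbb EQ_1$ is negligible. Since $\mathcal Ff_i(0)$ is negligible, the density of $Y$ differs negligibly from the uniform one.

If $\xi\in\Xi$ differs from $\xi^i$, then $\xi\cdot Q_1$ contains a fixed nonzero multiple of $Z$. For $\tau$ bounded away from zero, averaging over $Z$ alone makes both $e^{-\mathrm i\tau\xi\cdot Q_1}$ and $Q_1e^{-\mathrm i\tau\xi\cdot Q_1}$ negligible. Thus each type interacts only with its own frequency.

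**Step 4: the velocity in the window.** Let $P_\tau$ be the unnormalized source density convolved with the Gaussian noise. Then

$$
p_\tau(q)\propto\mathbb EP_\tau(q-\tau Q_1),\qquad\mathbb E[Q_1\mid q_\tau=q]=\frac{\mathbb E[Q_1P_\tau(q-\tau Q_1)]}{\mathbb EP_\tau(q-\tau Q_1)}.
$$

Consider points of the box at distance at least $r$ from the hidden faces and at least $1$ from the visible faces. There, up to a negligible $C^1$ error,

$$
P_\tau(q)=1+\eta\sum_{\xi\in\Xi}e^{-\varpi_\xi\tau}\sin(\xi\cdot q).\tag{8}
$$

For $(\tau,q)\in[1,2]\times\mathcal Z$, formula (8) applies at $q-\tau Q_1$. By (7), the denominator is $1$ up to a negligible $C^1$ error. By (6) and (7), the numerator differs negligibly from $U$. Now (2) proves the second claim.

**Step 5: the velocity outside the window.** Let $\tau$ range over a compact subset of $(0,1]\cup[2,\infty)$, and let $\theta$ be as in $\mathcal Z$. All $\mathcal Ff_i(\tau)$ are negligible. Hence $\mathbb E[e^{-\mathrm i\tau\xi\cdot Q_1}\mid Y]$ differs negligibly from a number that does not depend on $Y$.

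The bounded function $P_\tau$ equals (8) times $\mathbf 1_{[-W,W]^n}(y)$ up to $o(1)$, except within $R^{-1/2}$ of the visible boundary. The point $y-\tau Y$ lies in that exceptional layer with probability $o(1)$. Therefore, for bounded $F$,

$$
\mathbb E[F(Y)P_\tau(q-\tau Q_1)]=\mathcal D(\tau,q)\,\mathbb E\big[F(Y_1)\mathbf 1_{[-W,W]^n}(y-\tau Y_1)\big]+o(1),
$$

where $\mathcal D\ge1/2$ does not depend on $F$.

Take $F=1$ and $F(Y)=Y$. We obtain $\mathbb E[Y\mid q_\tau=q]-\bar u(\tau,y)\to0$, uniformly when $\|y\|_\infty\le W+\tau V-c$ for any fixed $c>0$. These regions have probability arbitrarily close to $1$, and $Y$ is bounded, so the convergence also holds in $L^1$. Finally, $\mathbb E\|R^{-2}\nabla_y\log p_\tau\|=O(1/R)$. This proves the third claim. ∎

Undoing the scaling defines $\rho_0$ and $\rho_1$. Their hidden coordinates are $O(1/\log R)$, as Theorem 3 requires.

### B.5 The Solver Loses the Phase in an Echo

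Apply the scheme of Section B.1 to the model field $U$. Its hidden component evolves on $\mathbb T^2$ independently of $y$.

The hidden field is divergence-free and has $C^1$ norm $O(R)$. Each step is thus a diffeomorphism with determinant $1+O(R^2\Delta\tau_k^2)$. Since $\sum_kR^2\Delta\tau_k^2\to0$, we have:

> **(V)** For all values of the parameters, the numerical map between any two grid times sends the uniform law on $\mathbb T^2$ to a law of relative density at most $2$.

**Lemma B.3.** *Start the numerical model with $\theta$ uniform and independent of the parameters. Let $\theta^+$ be the hidden state after a given echo, and let $\mathbb E_\lambda$ average over that echo's $\lambda$ alone. For every fixed $l$,*

$$
\mathbb E\,\big|\mathbb E_\lambda e^{\mathrm im_l\cdot\theta^+}\big|\to0.
$$

*Proof.* Round all times to the grid. Let $\theta^-$ be the state at $s=-2\Delta$. It does not depend on $\lambda$. By (V), at the cost of a factor $2$ we may assume that it is uniform and independent of $(\lambda,\omega)$.

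Let $\Psi_\lambda$ be the numerical map from $s=-2\Delta$ to $s=2\Delta$. Cut $[2\Delta,7\Delta]$ at the midpoints between consecutive $s_j$, and let $F_1,\dots,F_L$ be the numerical maps of the pieces. Then $\Psi_\lambda$ does not depend on $\omega$, and the $F_j$ do not depend on $\lambda$. Put

$$
z_0=\Psi_\lambda(\theta^-),\qquad z_j=F_j(z_{j-1}),\qquad v_j=\partial_\lambda z_j.
$$

Thus $\theta^+=z_L$.

**Step 1: the seed leaves a defect.** We claim that

$$
\mathbb P\big(\|v_0\|<K^{-0.01L}\big)\to0.\tag{9}
$$

Write the seed as $\lambda A(\tau)(\sin\theta_2,\sin\theta_1)$, and put $\mathsf a_k=\Delta\tau_kA(\tau_k)$. Then $\sum_k|\mathsf a_k|=2+o(1)$. Apply Grönwall's inequality to imaginary parts. It shows that $\Psi_\lambda(\theta)$ is holomorphic and uniformly bounded on a fixed complex neighborhood of any fixed real ball in $(\theta,\lambda)$.

The point $\theta=0$ is fixed. The vector $(1,1)$ is an eigenvector of $\nabla\Psi_\lambda(0)$, and its eigenvalue $\mathsf p(\lambda)$ is the numerical amplification factor for the scalar equation $v'=\lambda A(\tau)v$.

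Let $\mathcal R(z)=1+z+\cdots$ be the stability polynomial of the method. On a step contained in one of the two Gaussian bumps, $A$ varies by a factor $1+O(\Omega R^{-3})$. Such a step contributes a factor $\mathcal R_k(\lambda\mathsf a_k)$, where $\mathcal R_k(0)=1$ and the coefficients of $\mathcal R_k$ tend uniformly to those of $\mathcal R$. The boundedly many steps that meet a cutoff contribute negligibly.

Some even power $z^\iota$, with $\iota\ge2$, has a nonzero coefficient $c_\iota$ in $\log\mathcal R(z)$. Otherwise $\mathcal R(z)\mathcal R(-z)=1$, which is impossible for a nonconstant polynomial. Up to a negligible error, the coefficient of $\lambda^\iota$ in $\log\mathsf p$ is

$$
\sum_k(c_\iota+o(1))\,\mathsf a_k^\iota.
$$

All terms have the same sign. By Hölder's inequality, the sum has modulus at least $cN^{1-\iota}\ge ce^{-\iota L}$. Hence some derivative of $\mathsf p$ at $0$, of order between $1$ and $\iota$, has modulus at least $e^{-CL}$.

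All derivatives of $\Psi$ of fixed order are bounded. Interpolation between derivatives therefore gives $\sup\|\partial_\lambda\Psi\|\ge e^{-C'L}$ on a ball containing $[0,2\pi]^2\times[0,1]$. If (9) failed along a sequence, Lemma A.4 would bound this supremum by $CK^{-cL}$. This is a contradiction because $K\to\infty$.

**Step 2: each piece is nearly a shear.** On piece $j$, the scheme applied to pulse $j$ alone gives exactly

$$
\bar F_j(\theta)=\theta+\mu_jE_j(\theta),
$$

where $\mu_j=1+o(1)$ is a deterministic quadrature sum.

Since $\Omega/L\ge K^3/2$, Lemma A.3 bounds the spatial $C^3$ norm of pulse $j'\ne j$ on piece $j$ by $e^{-2K^2|j-j'|}$. The step-weighted sum of the $C^3$ norms of the whole field on a piece is $O(K)$. Discrete Grönwall estimates for the map and its first two derivatives thus lose a factor at most $e^{CK}$. It follows that:

- $\|F_j-\bar F_j\|_{C^2}\le e^{-K^2}$.
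- For $i>j$, changing $(\omega_i,\dots,\omega_L)$ changes $F_j$ by at most $e^{-K^2(i-j)}$ in $C^1$.

In particular, $\nabla F_j$, its inverse and $\nabla^2F_j$ have norm $O(K)$. The induced map on positions and unit tangent vectors is $K^C$-Lipschitz.

**Step 3: most pieces expand.** Call piece $j$ *expanding* if $\|v_j\|\ge K^{0.95}\|v_{j-1}\|$. In this step only, replace $v_0$ by a fixed unit vector if it vanishes. Let $B=\lceil\log_2L\rceil$. We show that for $j>B$,

$$
\mathbb P(\text{piece }j\text{ is not expanding})\le C\log^{-3}R.\tag{10}
$$

Put $i=j-B$. Recompute the position and tangent direction entering piece $i$ with $\omega_i,\dots,\omega_L$ set to zero. The recomputed state is independent of these variables, and by (V) its position has relative density at most $2$. From this state, apply $\bar F_i,\dots,\bar F_j$ with the actual parameters.

By Step 2, these replacements change the state and the expansion factor at piece $j$ by at most

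$$
K^{CB}\sum_{b'\ge1}\big(K^Ce^{-K^2}\big)^{b'}=o(1).
$$

It therefore suffices to show that the modified system expands by $2K^{0.95}$.

In that system, let $\vartheta_k$ be the coordinate updated by shear $k$, and let $\vartheta_k'$ be the corresponding tangent component. The entering state supplies the indices $i-2$ and $i-1$. For $i\le k\le j$,

$$
\vartheta_k=\vartheta_{k-2}+\mu_k\operatorname{Im}\big((K+\omega_k)e^{\mathrm i\vartheta_{k-1}}\big),\qquad\vartheta_k'=\vartheta_{k-2}'+\mathsf d_k\vartheta_{k-1}',
$$

where $\mathsf d_k=\mu_k\operatorname{Re}((K+\omega_k)e^{\mathrm i\vartheta_{k-1}})$.

Shears preserve area, so each $\vartheta_{k-1}$ has bounded density. Outside an event of probability $O(BK^{-0.04})=O(\log^{-3}R)$, we have $|\mathsf d_k|\ge K^{0.96}$ for all these $k$. Assume this from now on.

Suppose $|\vartheta_{k-1}'|\ge|\vartheta_{k-2}'|$ for some $k\in[i,j]$. Then $|\vartheta_k'|\ge(K^{0.96}-1)|\vartheta_{k-1}'|$, and this inequality propagates up to $j$. This gives the required expansion.

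Otherwise, the ratios $\varrho_k=\vartheta_k'/\vartheta_{k-1}'$ lie in $(-1,1)$ for $i-1\le k\le j-1$, and

$$
\varrho_{k-1}=\frac1{\varrho_k-\mathsf d_k}\qquad(i\le k\le j-1).
$$

Each of these maps sends $[-1,1]$ into itself with Lipschitz constant at most $1/4$. Thus $\mathsf d_{i+1},\dots,\mathsf d_{j-1}$ determine $\varrho_i$ up to $O(4^{-B})$. Together with the entering state, they confine $\mathsf d_i=\varrho_i-1/\varrho_{i-1}$ to an interval of length $O(4^{-B})$.

Condition on the entering state and on $\omega_{i+1},\dots,\omega_j$. The variable $\omega_ie^{\mathrm i\vartheta_{i-1}}$ is uniform on the disc of radius $1/L$. Its imaginary part determines the subsequent orbit, and hence $\mathsf d_{i+1},\dots,\mathsf d_{j-1}$. Its real part enters $\mathsf d_i$ with slope $\mu_i\ge1/2$. By Fubini's theorem, this last case has probability $O(L4^{-B})=O(1/L)$. This proves (10).

Apply Markov's inequality to the number of nonexpanding pieces among the last $j$, for dyadic $j$ and for $j=L$. Count the first $B$ pieces as nonexpanding, which adds at most $2B/L$ to each expected fraction. With probability $1-O(\log^{-2}R)$, all these fractions are at most $1/200$. They are then at most $1/100$ for every $j$.

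Every piece multiplies lengths by at least $K^{-1.05}$. Combining this with (9), we have with probability $1-o(1)$

$$
\|v_0\|\ge K^{-0.01L},\qquad\|v_L\|\ge K^{0.93(L-j)}\|v_j\|\quad(0\le j\le L).\tag{11}
$$

**Step 4: expansion makes the phase oscillate.** Fix $(\theta^-,\omega)$ and a value $\lambda$ satisfying (11). Put

$$
\ell=K^{0.1}/\|v_L\|,\qquad\ell_j=K^{0.1-0.9(L-j)}\ge\ell\|v_j\|.
$$

Lift the orbit to $\mathbb R^2$, and define

$$
\mathsf e_j=\sup_{|s|\le\ell}\|z_j(\lambda+s)-z_j(\lambda)-sv_j\|.
$$

We claim that $\mathsf e_j\le K^{-0.7}\ell_j^2$. For $j=0$, this follows from $\mathsf e_0\le C\ell^2$ and $\ell\le K^{0.1-0.92L}$. For $j<L$ we have $\ell_j\le1$, and Taylor's formula gives

$$
\mathsf e_{j+1}\le CK\mathsf e_j+CK(\ell_j+\mathsf e_j)^2\le C'K\ell_j^2=C'K^{-0.8}\ell_{j+1}^2.
$$

This proves the claim. In particular, $\mathsf e_L\le K^{-1/2}$.

Since $L$ is even, the last shear updates $\theta_1$. The second component of $v_L$ is therefore at most $2\|v_{L-1}\|=o(\|v_L\|)$. As $m_l=(1,l)$, we get $|m_l\cdot v_L|\ge\|v_L\|/2$. On every subinterval $I$ of $(\lambda-\ell,\lambda+\ell)$,

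$$
\Big|\int_Ie^{\mathrm im_l\cdot z_L(\lambda')}\,d\lambda'\Big|\le\frac4{\|v_L\|}+C\ell K^{-1/2}\le CK^{-0.1}\ell.
$$

The set of $\lambda\in[0,1]$ satisfying (11) is compact. Cover it by finitely many such intervals, with no point covered more than twice. Their total length is bounded. Split their union within $[0,1]$ into disjoint subintervals, at most one from each. This gives

$$
\big|\mathbb E_\lambda e^{\mathrm im_l\cdot z_L}\big|\le CK^{-0.1}+\mathbb P_\lambda\big(\text{(11) fails}\big).
$$

Averaging over $(\theta^-,\omega)$ finishes the proof. ∎

### B.6 Combining the Estimates

**The numerical model.** On a shear slot, the scheme performs the prescribed shear with its amplitude multiplied by $1+o(1)$. The list $\mathcal L_1$ therefore sends $y$ to within $\varepsilon'+o(1)$ of $S'(y)$.

Consider one shear of $\mathcal L_2$, and let $\theta^{(1)},\dots,\theta^{(M)}$ be the hidden states after its echoes. The quantity $\kappa_l\cdot y$ stays constant through its $M$ parts. Their total displacement is thus at most

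$$
\|a\|\,\Big|\frac1M\sum_{j=1}^Me^{\mathrm im_l\cdot\theta^{(j)}}\Big|+o(1).
$$

For $i<j$, the state $\theta^{(i)}$ does not depend on the $\lambda$ of echo $j$. For a uniform initial phase, Lemma B.3 shows that the displayed average has mean square at most $1/M+o(1)$.

The expected displacement caused by all of $\mathcal L_2$ is therefore at most $A_0M^{-1/2}+o(1)\le\varepsilon'^2+o(1)$. With probability at least $1-\varepsilon'-o(1)$, the numerical model sends $y$ to within $2\varepsilon'+o(1)$ of $S'(y)$.

**The true field in the window.** Let $H_0$ be the largest multiple of $\pi$ below $H-2r\sqrt{\log R}$, and set

$$
\mathcal Z_0=\{\|\theta\|_\infty\le H_0,\ \ \|y\|_\infty\le W-2V-A_0-2\}.
$$

Choose $W$ so large that $\mathcal Z_0$ has probability at least $1-\varepsilon'$ at the start of the window.

Exact and numerical model trajectories move $\theta$ by $O(KL)=o(r)$ and move $y$ by at most $A_0+o(1)$. Those starting in $\mathcal Z_0$ stay inside $\mathcal Z$ with a fixed margin, as do their Runge–Kutta stages.

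The integrated Lipschitz constant of $U$ is $O(KL)$, and so is its discrete counterpart. By Lemma B.2(2) and Grönwall's inequality, replacing $U$ by $u$ changes these trajectories negligibly.

Condition on the target. By Lemma A.1(4), the solver enters the window with a law within $o(1)$ in TV distance of $p_\tau$. By Lemma B.2(2), this density is essentially constant on $\mathcal Z_0$, whose hidden factor consists of whole periods. The estimate for a uniform initial phase therefore applies with an additional error $o(1)$.

**Before the window.** Take $\delta_0$ so small that the window lies inside $(\delta_0,1-\delta_0)$ in the original time. Lemma A.2(2) controls the motion up to $t=\delta_0$.

From then until $\tau=1$, Lemmas A.2(1) and B.2(3) show that both visible trajectories follow $\bar u$, up to $o(1)$ in probability. On this time interval, the flow of $\bar u$ is bi-Lipschitz and fixes the cube $\|y\|_\infty\le W-V$.

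Outside an event of probability $O(W\sqrt{\delta_0})+o(1)$, a trajectory entering the window in $\mathcal Z_0$ thus has $y$ within $O(W\sqrt{\delta_0})+o(1)$ of $X_{t_0}^{\rm v}$.

**After the window.** The same lemmas show that both visible trajectories follow $\bar u$ from $\tau=2$ until $t=1-\delta_0$. The flow of $\bar u$ acts monotonically on each coordinate and transports the law of $Y_0+\tau Y_1$. It therefore preserves coordinate quantiles.

At $\tau=2$, a coordinate with $|y_j|\le W-2V$ has quantile $(y_j+W)/(2W)$. In the original variables, the terminal law is uniform on $[-W,W]$, so this coordinate tends to $y_j$ as $t\to1$. Its speed is at most $2W$, so it is within $2W\delta_0$ of $y_j$ at time $1-\delta_0$. Lemma A.2(2) controls the remaining interval.

Finally, the hidden coordinates at $t_N$ tend to zero in probability. This is immediate under $\rho(t_N)$, and it holds under $\hat\rho(t_N)$ by (c).

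Choose $\delta_0$ so that the endpoint failure probabilities sum to at most $\varepsilon'$. Make it small enough that the endpoint errors, multiplied where needed by the Lipschitz constants of $S$ and $S'$, also sum to at most $\varepsilon'$. Adding the errors proves (a) and (b). ∎

## C Proof of Theorem 5

Let $\mathcal Q(t,x)=\mathbb E[\|z\|^2\mid x_t=x]$. Differentiating the conditional expectation gives

$$
\nabla b=\frac{\dot\gamma}\gamma I_d-\frac1\gamma\operatorname{Cov}(x_1-x_0+\dot\gamma z,\ z\mid x_t=x).
$$

By the Cauchy–Schwarz inequality,

$$
\|\nabla b(t,x)\|\le\frac{2D+|\dot\gamma|}{\gamma}\,\big(1+\mathcal Q(t,x)\big).
$$

We have $\mathbb E\mathcal Q(t,X_t)=d$, $\int_0^1\gamma^{-1}=O(1/\sigma)$ and $\int_\delta^{1-\delta}|\dot\gamma|/\gamma\le\log(1/\delta)$. By Markov's inequality, with probability at least $1-\varepsilon$,

$$
\|X_{t_0}\|\le C,\qquad\mathcal I:=\int_\delta^{1-\delta}\|\nabla b(t,X_t)\|\,dt\le C\Big(\frac1\sigma+\log\frac1\delta\Big).
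$$

Work on this event, and allow the constants in $\Pi$ to depend on $\varepsilon$. Put $D_k=\|\hat X_{t_k}-X_{t_k}\|$. Lemma A.1 and Taylor's formula give

$$
D_{k+1}\le\big(1+h_k\|\nabla b(t_k,X_{t_k})\|+\Pi h_kD_k\big)D_k+\Pi h_k^2.
$$

They also give $\sum_kh_k\|\nabla b(t_k,X_{t_k})\|\le\mathcal I+\Pi h$. As long as $\Pi D_j\le1$ for all $j<k$, it follows that

$$
D_k\le\Pi h\,e^{\mathcal I+2}.
$$

Choose $C$ so that $\Lambda\ge\Pi^2e^{\mathcal I+2}$. Then $\Lambda h\le1$ closes the induction and proves the first claim.

For a Gaussian source, $x_t$ has the same marginals and velocity as $tx_1+\tilde\gamma z$, where $\tilde\gamma^2=(1-t)^2+\gamma^2$. Here $\tilde\gamma\ge\delta$ and $|\dot{\tilde\gamma}|/\tilde\gamma\le1/(1-t)$, so Lemma A.1 holds with $\Pi=C\delta^{-c}$. Moreover,

$$
\nabla b=\frac1tI_d+\Big(\frac{\dot{\tilde\gamma}}{\tilde\gamma}-\frac1t\Big)\big(I_d-\operatorname{Cov}(z\mid x_t=x)\big).
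$$

Thus $\mathbb E\,\mathcal I\le C\log(1/\delta)$, and the same argument gives $\Lambda=\delta^{-C}$. ∎
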